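# MinMax Coding: A Summary That Asymptotically Beats Optimal Sampling at Equal Bandwidth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In global aggregation, many devices send summaries of their vectors over a slow network, and a central device estimates the sum. Zhao et al. (SIGMOD 2022) found the least maximum variance $C_K$ that an unbiased sampler can reach with $K$ samples. We show that the bits occupied by those samples can buy a much smaller variance.

Suppose that the values are integers and that a sample, index included, takes $w$ bits. Fix $\gamma>0$, let $w$ be large, and let $K\ge w$. For every vector with more than $K$ non-zero values, we compute in linear time a message of at most $Kw$ bits that gives an unbiased estimate with maximum variance at most
$$\frac{(1+\gamma)\,C_K}{(2\ln 2)\,w}.$$
No protocol can improve the constant $2\ln 2$.

The underlying code, MinMax Coding, sends no indices. In any dimension, it reaches variance $C$ on a real vector $v$ with one exponent and $O(1+\sum_j\log(1+v_j^2/C))$ bits. It can be cut off during transmission or computed in one pass. We prove a lower bound of the same order, even for interactive protocols, in the worst case over vectors bounded entrywise by $|v|$. The code uses public randomness and adds noise to zero entries. We prove that such noise is necessary for a cost independent of the dimension.

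## 1 INTRODUCTION

### 1.1 Background and Motivation

Geo-distributed systems often need the sum of vectors held by distant devices, such as gradients in federated learning or access counts in a content distribution network. The links are too slow to carry these vectors in full, so each device sends a summary. Zhao et al. [1] set three requirements for such a communication scheme.

- **Fast.** A device should build its summary in linear time.
- **Adaptive.** Each device should choose its own summary size, possibly while transmitting.
- **Accurate.** Estimates should be unbiased, with a small maximum variance over the coordinates.

Their main theorem identifies the most accurate *sampler* for a given number of *samples*. A network, however, charges for bits, and a summary need not be a sample. We study the same accuracy criterion for arbitrary schemes with a given number of bits.

### 1.2 Limitations of Prior Art

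We compare three families of schemes by the bits they need to reach variance $C$ on a vector $v\in\mathbb R^m$.

**Sampling-based schemes:** The optimal sampler MinMax$_{\rm opt}$ [1] sends $\sum_j v_j^2/(v_j^2+C)$ samples in expectation. This count cannot be lowered, and each sample carries an index of about $\log m$ bits.

**Quantization-based schemes:** Unbiased vector quantizers use about $\|v\|_2^2/C$ bits, which is the optimal order on a high-dimensional Euclidean ball [3, 4]. A few large values can make this bound arbitrarily large. Sending those values separately brings back the index cost.

**Filter-based schemes:** For frequency vectors, Huang et al. [2] replace indices by Bloom filters. Their bit-optimal worst-case bound corresponds to $O(1+\|v\|_1/\sqrt C)$ bits per device. This is large when $v$ has many small values.

There are vectors on which all three bounds exceed what is needed by a factor $\Omega(\log m/\log\log m)$; see Section 3.5.

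### 1.3 Our Proposed Algorithm

MinMax Coding treats light and heavy values differently. Light values are hashed into groups, and each group is described by one word of a small Gaussian codebook. This costs about $v_j^2/(2C\ln2)$ bits per value.

A heavy value is sent with a random fingerprint in place of its index. Other indices may match the fingerprint, but random signs keep their estimates unbiased. The added variance is small once about $\log(v_j^2/C)$ bits are spent on the fingerprint, and the value itself needs half as many. Both codes can be refined as more bandwidth becomes available.

### 1.4 Main Contribution

- We give an unbiased code whose length does not depend on the dimension. It supports the basic, incremental and streaming modes of [1], and takes linear time when the budget is known (Theorem 3.3).
- At the bandwidth of MinMax$_{\rm opt}$, we divide its optimal variance by nearly $(2\ln2)w$ on every integer vector, provided $K\ge w$ and the sample length $w$ is large (Theorem 3.4).
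- We extend the lower bound of [1] from samplers to all interactive protocols. We show that the order of our code length and both of its leading constants are optimal (Theorems 3.5–3.7).

## 2 PRELIMINARY

Logarithms are to base 2, $\|\cdot\|$ is the Euclidean norm, and $D[\cdot]$ denotes variance.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $n$ | number of local devices |
| $v,\ m,\ s$ | a non-zero local vector, its length, its number of non-zero values |
| $\kappa$ | $2\ln 2$ |
| $K(v,C)$ | $\sum_j v_j^2/(v_j^2+C)$ |
| $C_K$ | the solution $C$ of $K(v,C)=K$, for $0<K<s$ |
| $\Phi(v,C)$ | $\sum_j\log(1+v_j^2/C)$ |

**Definition 2.1 (Accuracy).** A communication scheme encodes $v$ as a bit string and decodes an estimate $\hat v$. It is *$C$-accurate on $v$* if $E[\hat v_j]=v_j$ and $D[\hat v_j]\le C$ for every $j$, including those with $v_j=0$.

If the devices use independent randomness and device $i$ is $C^{(i)}$-accurate, then the sum of their estimates is $\sum_iC^{(i)}$-accurate for the global vector. The result we improve is [1, Theorem 3.5]: *the least maximum variance of an unbiased sampler with expected sample size $K$ is $C_K$.*

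**Model:** The encoder and decoder share public randomness, as they do in hash-based sketches. Real arithmetic, floors, logarithms and lookups of public random values take unit time. A *header* gives the exponent of the power of two $M$ with $\|v\|\le M<2\|v\|$.

**Modes:** In *basic mode*, the vector and a budget of $B$ bits are given. In *incremental mode*, the encoder produces an endless string without knowing $B$, and the decoder receives the first $B$ bits. In *streaming mode*, $B$ is given and each pair $(j,v_j)$ arrives once. In all modes, $B$ is a hard limit chosen independently of the scheme's randomness.

## 3 MINMAX CODING

We first build the codes for light and heavy values. We then combine them, compare the result with optimal sampling, and prove the lower bounds.

### 3.1 Coding Light Values

Let $k$ be a power of two, and let $\mu$ be the expected maximum of $2^k$ independent standard Gaussians. We use three standard facts [10]: $\mu^2\le\kappa k$; $\mu^2/(\kappa k)\to1$ as $k\to\infty$; and the maximum has variance at most 1. We take $k$ large enough that $\mu\ge1$.

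**Coding process of Light$(x,d)$:** The inputs are a vector $x$ and a precision $d>0$ known to the decoder. Put
$$G=\lfloor d\|x\|^2/\mu^2\rfloor+1,\qquad \Delta=1/\sqrt{kd}.$$
Hash the indices publicly into $G$ groups, and let $a_g$ be the norm of $x$ on group $g$. Let $Z_{l,j}$, for $l\le 2^k$ and $j\le m$, be independent public standard Gaussians. For each group $g$:

1. Find the $l_g$ that maximizes $\sum_{j\in g}Z_{l,j}x_j$.
2. Round $a_g$ randomly and without bias to a neighboring multiple $z_g\Delta$ of $\Delta$.

Send $G$ in unary, each $l_g$ in $k$ bits, and each $z_g\bmod k$ in $\log k$ bits. Then send all the $\lfloor z_g/k\rfloor$ in unary, padded to $4G$ bits. For $j$ in group $g$, the decoder outputs $\hat x_j=z_g\Delta Z_{l_g,j}/\mu$.

**Lemma 3.1.** *Suppose that two distinct indices share a group with probability at most $\rho/G$. Then the message has exactly $G(k+\log k+5)$ bits, $E[\hat x_j]=x_j$, and*
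$$D[\hat x_j]\le\frac{\rho+1/k}{d}+\frac{x_j^2}{\mu^2}.$$

*Proof.* By Cauchy–Schwarz,
$$\sum_g z_g\le G+\sqrt G\,\|x\|\sqrt{kd}\le G+G\mu\sqrt k\le3kG.$$
So the unary part, with its $G$ separators, fits in $4G$ bits.

Fix the hash, and let $a$ be the norm of the group $g$ containing $j$. If $a=0$, the estimate is exact. Otherwise, let $u$ be the unit vector in the direction of $x$ on this group. The choice of $l_g$ depends only on the components of the codewords along $u$, which are independent of the orthogonal components. Hence $Z_{l_g,j}=\xi u_j+W$, where $\xi$ is the maximum of $2^k$ Gaussians and $W\sim N(0,1-u_j^2)$ is independent of $\xi$. This variable has mean $\mu u_j$ and second moment at most $\mu^2u_j^2+1$.

The rounded norm is independent of it, with mean $a$ and second moment at most $a^2+\Delta^2/4$. Thus $\hat x_j$ has conditional mean $x_j$ and conditional variance at most
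$$\Big(a^2+\frac{\Delta^2}4\Big)\Big(u_j^2+\frac1{\mu^2}\Big)-a^2u_j^2\le\frac{a^2}{\mu^2}+\Delta^2 .$$
Finally, $E[a^2]\le x_j^2+\rho\|x\|^2/G\le x_j^2+\rho\mu^2/d$. □

### 3.2 Coding Heavy Values

Fix $0<\delta\le1/10$ and $T\ge4$, and put $\rho=1+\delta$. Round $t=0,1,\dots$ has precision $\tau_t=\rho^t/M^2$. A value $v_j$ is *light* in round $t$ if $v_j^2\tau_t\le T$, and *heavy* otherwise. All values are light in round 0.

Let $H_r$ be the set of indices that first become heavy in round $r$, and let $s_r=|H_r|$. Their magnitudes are at most $A_r=\sqrt{T/\tau_{r-1}}$. For integers $a\ge0$, define
$$\ell_a=\Big\lceil\log\frac{T\rho^{a+1}(a+1)(a+2)}{\delta}\Big\rceil,\qquad e_a=\Big\lceil\frac12\log\frac{T\rho^{a+1}}\delta\Big\rceil .$$

**Coding process:** Each index $j$ has a public random sign $\sigma_j$ and a public infinite random string $F_j$. There is also one public $U$, uniform on $[0,1)$. All of these are independent. For $j\in H_r$, put
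$$y_j=\sigma_jv_j/A_r+U+1\in[0,3).$$
By round $r+a$, the decoder holds a *record* for $j$ with two parts:

- a fingerprint, consisting of the first $\lceil\log s_r\rceil+\ell_a$ bits of $F_j$;
- the two integer digits and the first $e_a$ fractional binary digits of $y_j$.

In round $r$, the encoder sends $s_r$ in unary. If $s_r>0$, it sorts $H_r$ into buckets by the first $\lceil\log s_r\rceil$ fingerprint bits. It conveys these bits by sending the bucket sizes in unary, which takes $s_r+2^{\lceil\log s_r\rceil}\le3s_r$ bits. All other bits are sent in this sorted order when they fall due. The length through round $t$ depends only on $v$ and is at most
$$t+\sum_{r\le t}s_r(6+\ell_{t-r}+e_{t-r}).\tag{1}$$

For the record of $i\in H_r$, the decoder takes the midpoint $\hat y_i$ of the interval given by the digits and sets $u_i=A_r(\hat y_i-U-1)$. Let $I_{ij}$ indicate that this record's fingerprint is a prefix of $F_j$. Given deterministic weights $\lambda_r\in[0,1]$, the output is
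$$\hat h_j=\sigma_j\sum_{r\le t}\lambda_r\sum_{i\in H_r}I_{ij}u_i .$$
Computing it does not require the indices $i$.

**Lemma 3.2.** *After round $t$, $E[\hat h_j]=\lambda_rv_j$ if $j\in H_r$ with $r\le t$, and $E[\hat h_j]=0$ otherwise. In both cases $D[\hat h_j]\le2\delta/\tau_t$.*

*Proof.* Put $\eta_i=u_i-\sigma_iv_i$, and write $\lambda(i)=\lambda_r$ for $i\in H_r$. The difference between $\hat h_j$ and its claimed mean is $R_1+R_2$, where
$$R_1=\sigma_j\sum_{i\ne j}\lambda(i)I_{ij}\sigma_iv_i,\qquad R_2=\sigma_j\sum_i\lambda(i)I_{ij}\eta_i,$$
and both sums run over heavy indices.

The $I_{ij}$ with $i\ne j$ are independent, and $E[I_{ij}]\le2^{-\ell_{t-r}}/s_r$ for $i\in H_r$. Note that $A_r^2\tau_t=T\rho^{t-r+1}$. The random signs give $E[R_1]=0$ and
$$E[R_1^2]\le\sum_{r\le t}A_r^22^{-\ell_{t-r}}\le\frac\delta{\tau_t}\sum_{a\ge0}\frac1{(a+1)(a+2)}=\frac\delta{\tau_t}.$$

Given all signs and strings, $y_i$ is uniform modulo $2^{-e_{t-r}}$. So $\eta_i$ has conditional mean zero, which gives $E[R_2]=E[R_1R_2]=0$. Also,
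$$\eta_i^2\le A_r^24^{-e_{t-r}}/4\le\delta/(4\tau_t).$$
The number $N=\sum_{i\ne j}I_{ij}$ has mean and variance at most $\sum_a2^{-\ell_a}\le\delta$. Therefore $E[R_2^2]\le E[(1+N)^2]\,\delta/(4\tau_t)\le\delta/\tau_t$. □

### 3.3 Adaptive Version

**Parameters:** Given $0<\varepsilon\le1$, put $\delta=\varepsilon/10$ and $\beta=3/2+\delta$. There is a constant $c_0$, depending only on $\delta$, such that for all $a\ge 0$,
$$6+\ell_a+e_a\le h+\beta a\log\rho,\qquad\text{where } h=\tfrac32\log T+c_0.\tag{2}$$
Choose $T\ge4$ so that $\kappa h\le\delta T$. Then choose $k$ so that
$$1/k+T/\mu^2\le\delta,\qquad k':=k+\log k+5\le\rho\mu^2/\kappa.\tag{3}$$
Define the increasing function
$$L(t)=\frac\rho\kappa\sum_j\min(v_j^2\tau_t,T)+\sum_{r\le t}s_r\big(h+\beta(t-r)\log\rho\big)+(k'+2)(t+1).$$

**Coding process of MinMax Coding:** The heavy code runs in every round. The light code runs at *checkpoints* $t_1<t_2<\cdots$. At checkpoint $t_i$, the encoder sends Light$(x^{(i)},d_i)$ with fresh randomness. Here $x^{(i)}$ is $v$ with its currently heavy values set to zero, $d_1=\tau_{t_1}$, and $d_i=\tau_{t_i}-\tau_{t_{i-1}}$ for $i>1$.

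- In incremental mode, every round is a checkpoint. The decoder uses the last round it has received in full.
- In the other two modes, the only checkpoint is the largest $t$ with $L(t)\le B$. The encoder announces $t$ in unary and stops after that round.

At a checkpoint $t$, the estimate is
$$\hat v=\sum_{i:\,t_i\le t}\frac{d_i}{\tau_t}\hat x^{(i)}+\hat h,\qquad\text{with }\lambda_r=\sum_{i:\,r\le t_i\le t}\frac{d_i}{\tau_t}.$$

**Theorem 3.3.** *For every $0<\varepsilon\le1$ there is a constant $c$ with the following property. Let*
$$f(x)=\min\Big\{\frac{(1+\varepsilon)\,x}{2\ln2},\ \Big(\frac32+\varepsilon\Big)\log(1+x)+c\Big\}.$$
*For every non-zero $v$ and every $C>0$, MinMax Coding is $C$-accurate in all three modes whenever its budget, excluding the header, satisfies*
$$B\ge\sum_jf(v_j^2/C)+c\log(2+\|v\|^2/C).\tag{4}$$
*The basic and streaming encoders take $O_\varepsilon(m+B)$ time, and the streaming encoder uses $O_\varepsilon(B)$ words. The incremental encoder takes $O_\varepsilon(m)$ time per round plus $O_\varepsilon(1)$ per bit, and reaches accuracy $C$ in $O_\varepsilon(\log(2+\|v\|^2/C))$ rounds.*

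*Proof.* **Accuracy.** All message lengths are deterministic functions of $v$, so the final checkpoint $t$ is deterministic. The weights $d_i/\tau_t$ sum to 1. A value in $H_r$ receives the weights of the checkpoints before $r$ through the light code, and the remaining weight $\lambda_r$ through the heavy code. Hence $\hat v$ is unbiased.

Since $(x_j^{(i)})^2\le T/\tau_{t_i}\le T/d_i$, Lemma 3.1 and (3) give $D[\hat x_j^{(i)}]\le(1+2\delta)/d_i$. By independence and Lemma 3.2,
$$D[\hat v_j]\le(1+4\delta)/\tau_t.\tag{5}$$

**Length.** By (3), the light messages take at most $(\rho/\kappa)\sum_id_i\|x^{(i)}\|^2+k'(t+1)$ bits. For each $j$, the sum $\sum_id_i(x_j^{(i)})^2$ telescopes to at most $\min(v_j^2\tau_t,T)$. Together with (1) and (2), this bounds the length through round $t$ by $L(t)$.

Next we bound the contribution of index $j$ to $L(t)$. Put $x=v_j^2\tau_t$. A light value contributes $\rho x/\kappa$. If $j\in H_r$ with $r\le t$, then $x>T\rho^{t-r}$, so it contributes at most $\rho T/\kappa+h+\beta\log(x/T)$. Here $h\le\delta x/\kappa$, and since $T\ge2\beta$,
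$$\beta\log(x/T)\le\frac{\beta(x-T)}{T\ln2}\le\frac{x-T}\kappa .$$
In both cases the contribution is at most
$$\min\{(1+2\delta)x/\kappa,\ \beta\log(1+x)+\rho T/\kappa+h\}.\tag{6}$$

Let $t^*$ be the first round with $\tau_{t^*}\ge(1+4\delta)/C$. If $t^*=0$, then $L(t^*)\le\rho/\kappa+k'+2$. Otherwise $\tau_{t^*}<\rho(1+4\delta)/C$, and $t^*+1=O_\varepsilon(\log(2+\|v\|^2/C))$. Also $(1+2\delta)\rho(1+4\delta)\le1+\varepsilon$. So for a suitable $c$, (6) shows that $L(t^*)$ is at most the right side of (4). The final checkpoint is therefore at least $t^*$, and (5) gives variance at most $C$.

**Time.** We have $L(t)>t$, so only rounds below $B$ matter. One pass finds $s_r$ and the squared norm of each class $r\le B$, with all later classes pooled. Prefix sums then give $L(0),\dots,L(B)$. A light message takes $O(2^k(m+G))$ time. With counting sort, the heavy code takes time linear in its output. This proves the bounds for the basic and incremental modes.

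**Streaming.** Keep a buffer of $2B$ values. When it fills, use linear-time selection to evict the $B$ smallest in magnitude. Hash the indices independently and uniformly into $Q=\lceil B/\delta\rceil$ cells. Each cell stores $\sum v_j^2$ and the $2^k$ sums $\sum Z_{l,j}v_j$ over its evicted values.

At the end of the stream, $\|v\|$ is known. If at least $B$ buffered values are heavy in round $t$, then $L(t)>B$. Otherwise all evicted values are light, and $L(t)$ can be computed from the buffer and the cells. We can therefore find the checkpoint.

Add the buffered light values to their cells, and form the groups by merging cells whose numbers agree modulo $G$. Since $G\le B$, two indices share a group with probability at most $1/G+1/Q\le\rho/G$, as Lemma 3.1 requires. □

**Length of MinMax Coding (Theorem 3.3):** For $\varepsilon=1$ we have $f(x)=O(\log(1+x))$. Also $\log(2+\|v\|^2/C)\le1+\Phi(v,C)$. Hence $O(1+\Phi(v,C))$ bits suffice after the header, whatever the dimension.

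### 3.4 Hybrid Version

Suppose now that the values are $b$-bit signed integers, so a sample takes $w=b+\lceil\log m\rceil$ bits. A very large value may be cheaper to send as an ordinary sample. The hybrid version sends such values exactly and applies the basic mode to the rest.

**Theorem 3.4.** *For every $0<\gamma\le1$ there is a $w_0$ with the following property. Let $v$ have $b$-bit integer values, and let $K$ be an integer with $w_0\le w\le K<s$. In $O_\gamma(m+Kw)$ time, the hybrid version produces at most $Kw$ bits, header included, and is $C$-accurate for*
$$C=\frac{(1+\gamma)\,C_K}{(2\ln2)\,w}.$$

*Proof.* We first compute a number $C'\in[C_K,4C_K]$. Round each non-zero $v_j^2$ up to a power of two. This multiplies $C_K$ by a factor in $[1,2]$ and leaves $O(w)$ distinct values. Let $C'$ be the least power of two at which the expected sample size of the rounded vector is at most $K$. Since $1/m\le C_K\le m4^b$, there are $O(w)$ candidates. This step takes $O(m+w^2)$ time.

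Let $S=\{j:v_j^2>wC'\}$ and $H=|S|$. Put
$$x_j=v_j^2/C_K,\qquad p_j=\frac{x_j}{1+x_j},\qquad P=\sum_{j\notin S}p_j.$$
We have $\sum_jp_j=K$, and $wp_j\ge w-1$ for $j\in S$. Hence
$$H(w-1)+Pw\le Kw,\qquad H+P\ge K.\tag{7}$$

Send $H$ in $w$ bits, followed by the samples in $S$ in index order. Convey the leading $\lfloor\log H\rfloor$ bits of their indices by bucket sizes in unary, using at most $2H$ bits. This part takes at most $w+H(w+3-\log H)$ bits, where $0\log0=0$.

Let $u$ be $v$ with the values in $S$ set to zero. Another $w$ bits give the header of $u$ or report that $u=0$. Encode $u$ with the remaining budget and $\varepsilon=\gamma/4$. It remains to check (4).

Put $g=C_K/C=\kappa w/(1+\gamma)$. For $j\notin S$ with $v_j\ne0$, we have $x_j\le4w$. For large $w_0$, it follows that
$$\frac{f(gx_j)}{p_j}=\frac{f(gx_j)}{x_j}+f(gx_j)\le\frac{1+\gamma/4}{1+\gamma}\,w+O_\gamma(\log w)\le\Big(1-\frac\gamma4\Big)w .$$
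Also $\|u\|^2/C\le g(1+4w)P=O(K^3)$. By (7), the whole message needs at most
$$Kw+\big[2w+O_\gamma(\log K)\big]-\big[H(\log H-4)+\gamma wP/4\big]$$
bits.

The first bracket is $O_\gamma(K)$. Either $H\ge K/2$ or $P\ge K/2$, and $H(\log H-4)\ge-9$ always. So the second bracket is at least
$$\frac K2\min\{\log K-5,\ \gamma w/4\}-9 .$$
For $K\ge w\ge w_0$ with $w_0$ large, this exceeds the first bracket. □

**Gain over MinMax$_{\rm opt}$ (Theorem 3.4):** The theorem makes no assumption on how the values are distributed. Its budget holds on every run, whereas MinMax$_{\rm opt}$ uses $Kw$ bits in expectation. The heavy code is what keeps values of order $\sqrt{C_K}$ within budget. For example, a value with $p_j=1/2$ has only $w/2$ bits available, but would cost about $w$ bits either as a sample or in the light code.

### 3.5 Aggregation & Optimality

We now allow arbitrary interactive protocols that halt almost surely. The devices write bits on a board visible to everyone and may use public and private randomness. The board and the public randomness determine who writes next. Let $\Pi$ consist of the final board and the public randomness, in which we include the randomness of the central device. The output $Y$ is a function of $\Pi$.

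We use two standard facts about independent inputs $X_1,\dots,X_n$; see [16, 17].

1. The inputs remain independent given $\Pi$, because the probability of a board factors over the devices.
2. If device $i$ writes $B_i$ bits on average, then $I(X_i;\Pi)\le B_i$. Indeed, given the other inputs and all randomness except its own, its bits form a prefix-free description of the board.

If $X_i$ consists of independent parts, their mutual informations with $\Pi$ therefore sum to at most $B_i$.

**Theorem 3.5.** *Give device $i$ the vector $(\sigma_{ij}v_{ij})_j$, where the $v_{ij}$ are fixed and the signs are independent and uniform. Suppose that $Y$ is unbiased for the global vector under every choice of signs, and that device $i$ writes $B_i$ bits on average. Then there are probabilities $p_{ij}$ with $\sum_jp_{ij}\le\kappa B_i$ such that, for every $j$,*
$$E_\sigma D[Y_j\mid\sigma]\ \ge\sum_{i:\,v_{ij}\ne0}v_{ij}^2\Big(\frac1{p_{ij}}-1\Big).\tag{8}$$
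*In particular, if $v_{ij}=v_j$ for all $i$ and the protocol is $nC$-accurate under every choice of signs, then $\sum_iB_i\ge nK(v,C)/\kappa$.*

*Proof.* Let $\theta_{ij}=E[\sigma_{ij}\mid\Pi]$ and $p_{ij}=E[\theta_{ij}^2]$. Pinsker's inequality gives $I(\sigma_{ij};\Pi)\ge p_{ij}/\kappa$. Hence $\sum_jp_{ij}\le\kappa B_i$.

Fix $j$. For $i\ne i'$, conditional independence gives $E[\theta_{ij}\theta_{i'j}]=E[\sigma_{ij}\sigma_{i'j}]=0$. Unbiasedness gives $E[Y_j\theta_{ij}]=E[Y_j\sigma_{ij}]=v_{ij}$, so $p_{ij}>0$ whenever $v_{ij}\ne0$. By Bessel's inequality,
$$E[Y_j^2]\ge\sum_{i:\,v_{ij}\ne0}v_{ij}^2/p_{ij}.$$
Since $E[Y_j^2]=\sum_iv_{ij}^2+E_\sigma D[Y_j\mid\sigma]$, this proves (8).

In the special case, (8) gives $\sum_i1/p_{ij}\le n(v_j^2+C)/v_j^2$ whenever $v_j\ne0$. By Cauchy–Schwarz,
$$\sum_iI(\sigma_{ij};\Pi)\ge\frac1\kappa\sum_ip_{ij}\ge\frac n\kappa\cdot\frac{v_j^2}{v_j^2+C}.\tag{9}$$
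Summing over $j$ completes the proof. □

**The price of a sample (Theorem 3.5):** The right side of (8) is exactly the variance of independent sampling with probabilities $p_{ij}$. In this sense a bit is never worth more than $2\ln2$ samples. Theorem 3.3 approaches this rate when all $v_j^2/C$ are small and $K(v,C)$ is large.

On $\{\pm1\}^m$ we have $C_K=m/K-1$, while every unbiased scheme with $Kw$ bits has worst-case variance at least $m/(\kappa Kw)-1$. Taking $Kw=o(m)$ shows that the constant in Theorem 3.4 is optimal.

**Theorem 3.6.** *Suppose that a protocol is $nC$-accurate whenever each device's $j$-th value lies in $[-|v_j|,|v_j|]$ for all $j$. Then on some such input it sends at least $n\Phi(v,C)/6$ bits in expectation.*

*Proof.* Put $x_j=v_j^2/C$ and choose the values $X_{ij}$ independently. It suffices to show that $\sum_iI(X_{ij};\Pi)\ge\frac n6\log(1+x_j)$ for each $j$.

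If $x_j\le11$, let $X_{ij}=\pm v_j$ with a uniform sign. The proof of (9) applies to this coordinate, and $3x/(1+x)\ge\ln(1+x)$ on $[0,11]$.

If $x_j>11$, let $X_{ij}$ be uniform on $[-|v_j|,|v_j|]$, and put $D_i=E\,D[X_{ij}\mid\Pi]$. By conditional independence, $\sum_iD_i$ is the least mean squared error for the sum, so it is at most $nC$. The Gaussian bound on differential entropy and Jensen's inequality give
$$\sum_iI(X_{ij};\Pi)\ge\sum_i\frac12\log\frac{4v_j^2}{2\pi eD_i}\ge\frac n2\log\frac{2x_j}{\pi e}.$$
Finally, $(2x/(\pi e))^3\ge1+x$ for $x\ge11$. □

The last theorem concerns a single device whose non-zero values have unknown positions.

**Theorem 3.7.** *Let $N=\lfloor m/s\rfloor$.*

*(a) Let $N\ge3$. Suppose that a scheme is $C$-accurate on every permutation of $v$ and always estimates zero values as zero. Then on some permutation it sends at least $K(v,C)\log(N/e)$ bits in expectation.*

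*(b) Let $20\le x\le N$ and $a=\sqrt{xC}$. Suppose that a scheme is $C$-accurate on all vectors with $s$ non-zero values, each in $[a,2a]$. Then on one of them it sends at least $s(\frac32\log x-O(1))$ bits in expectation.*

*Proof.* Form $s$ blocks of $N$ coordinates. Independently in each block, place one non-zero value $A$ at a uniform position $J$. We bound the information about one block and sum over the blocks.

Let $J'$ be an independent uniform position in the block. For a set $S\subseteq\mathbb R$, put $q=\Pr[Y_J\in S]$ and $q'=\Pr[Y_{J'}\in S]$. Data processing gives
$$I(J;\Pi)\ge q\log\frac q{q'}+(1-q)\log\frac{1-q}{1-q'}\ge q\log\frac q{eq'}.\tag{10}$$

For (a), use the non-zero values of $v$ and take $S=\mathbb R\setminus\{0\}$. Then $q'=q/N$. By Cauchy–Schwarz, $A^2=(E[Y_J])^2\le q(A^2+C)$. So (10) is at least $\frac{A^2}{A^2+C}\log(N/e)$.

For (b), let $A$ be uniform on $[a,2a]$ and take $S=(a/2,\infty)$. Chebyshev's inequality gives $q\ge1-4/x$ and $q'\le1/N+4/x\le5/x$. So (10) is at least $\log x-O(1)$. Since $E[(Y_J-A)^2]\le C$, we also have
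$$I(A;\Pi\mid J)\ge\log a-\tfrac12\log(2\pi eC)=\tfrac12\log x-O(1).$$
The chain rule adds the two bounds. □

**Separation from sampling (Theorem 3.7):** Part (b) shows that the constant $3/2$ in Theorem 3.3 is optimal. Part (a) shows that no encoding of the output of MinMax$_{\rm opt}$ removes its index cost on sparse vectors, even with public randomness.

For example, let $\Lambda=\lceil\log m\rceil$ and $r\le\sqrt m$. Take $r$ values equal to $\Lambda\sqrt C$ and $r\Lambda^2$ values equal to $\sqrt C/\Lambda$, at unknown positions. Every scheme that keeps zeros exact needs $\Omega(r\log m)$ bits. Both $\|v\|_1/\sqrt C$ and $\|v\|^2/C$ are also $\Omega(r\log m)$. MinMax Coding needs only $O(r\log\log m)$ bits after its header.

## 4 APPLICATIONS

The results above are theoretical, and we report no experiments. The running time contains the factor $2^k$, and our proof gives a threshold $w_0$ far above current word sizes.

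**Federated Learning:** The light code alone already has modest constants. Take $k=8$, for which $\mu>2.8$ [21], use a uniform hash, and send $d$ in the header. With $B>16$ bits, Lemma 3.1 gives variance at most $2.3\|v\|^2/(B-16)+v_j^2/7$. With 64-bit samples, [1, Theorem 3.2] gives $C_{B/64}\ge64\|v\|^2/B-\max_jv_j^2$. The ratio exceeds 27 when $B$ is large and every $v_j^2$ is negligible compared with $\|v\|^2/B$.

**Distributed State Aggregation:** The cost of a summary does not grow with the key space, and any given key can be queried. The summary does not list keys, so finding the largest global values requires a candidate list or a scan.

**Hierarchical Aggregation:** A relay can forward its children's messages with no added error. Decoding and re-encoding also preserves unbiasedness, but the decoded vector is dense and may be expensive to encode. Sampling may remain preferable in that case.

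## 5 RELATED WORK

**Sampling algorithms:** The problem, the three modes and the formula for $C_K$ are due to Zhao et al. [1]. Pivotal sampling [6] attains the same inclusion probabilities with a fixed sample size, and Liu [7] obtains the same formula for unbiased low-rank approximation. Barnes et al. [8] treat other losses, and Wolfrath and Chandra [9] lower the error of MinMax Sampling by allowing bias. These works count samples or rank rather than bits.

**Filters and sketches:** The closest precedent for our heavy code is the use of Bloom filters of several granularities by Huang et al. [2]. We take from them the idea of replacing indices by a filter whose false-positive rate falls as the value grows. Fingerprints go back to [11], and storing values without their keys appears in [12]. The random signs come from the Count sketch [5], the subtractive dither from [13], and the unary bucket encoding from [14].

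**Quantization:** Unbiased Gaussian codebooks appear in [3], and rateless coding through Gaussian maxima in [15]. The constant $2\ln2$ is already implicit in the worst-case lower bound of [4]. To our knowledge, the coordinatewise bound (4), its validity for every prefix of one string, and the comparison in Theorem 3.4 are new.

**Lower bounds:** Theorem 3.5 is in the spirit of the Fisher information bounds of [18]. Additivity of posterior variances and priors with one value per block are used in [17]. Recent work on sparse aggregation under $\ell_1$ error [19, 20] finds costs proportional to $\log m$. Our results show that the maximum-variance criterion does not require this factor.

## 6 CONCLUSION

MinMax Coding reaches maximum variance $C$ with a header and $O(1+\Phi(v,C))$ bits, and $\Omega(\Phi(v,C))$ bits are necessary over the vectors bounded entrywise by $|v|$. For integer vectors, large $w$ and $K\ge w$, its hybrid version divides the optimal sampling variance by nearly $(2\ln2)w$ at equal bandwidth, and this factor is optimal. The leading constants are sharp for very small and very large values. For values comparable to $\sqrt C$, our bounds leave a constant-factor gap.
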